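\documentclass[letterpaper,12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry,mdframed,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\yes}{\Pi_{\mathrm{YES}}}
\newcommand{\no}{\Pi_{\mathrm{NO}}}
\newcommand{\tail}{\overline{\Phi}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\rd}{\mathcal{R}}

\title{Sharp Thresholds for Geometric Covering with Random Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Gon\c{c}alves, Keren, Shahar and Yehuda use the maximum of a random field on $S\subset\R^d$ to decide whether $S$ is covered by $k_1$ balls of radius $\eps$ or contains $k_2$ vectors at mutual distances at least $\delta$. We find the exact limit of this method in two high-dimensional regimes.

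For sets of at most $n$ vectors, with $k_1=n^a$, $k_2=n^b$, and fixed $0<a<b<1$ and $\delta/\eps>\sqrt2$, the boundary is
\[
\arcsin\sqrt b-\arcsin\sqrt a=\arcsin(\sqrt2\,\eps/\delta).
\]
On one side, a single explicit field succeeds with high probability. On the other, once $d$ is a large multiple of $\log n$, polynomially many fields are needed, whatever their joint law and the decision rule. Linear sketches that allow polynomial multiplicities have the same boundary.

For sets of unbounded size, with $k_1\to\infty$, $\ln k_2=o(d)$ and a fixed ratio $k_2/k_1>1$, the critical separation for thresholding the maximum of one field is $\delta/\eps\sim\sqrt d/(\sqrt{\ln k_2}-\sqrt{\ln k_1})$. For stationary isotropic Gaussian fields with continuous kernels, it is larger by a factor of $(1+o(1))\sqrt{\ln\ln k_1}$.
\end{abstract}

\maketitle

\section{Introduction}
A summary of a large data set is most useful when summaries of the parts can be merged into a summary of the whole. The maximum of a random function over the data has this property. Gon\c{c}alves, Keren, Shahar and Yehuda \cite{GKSY} applied it to a promise problem: either $k_1$ balls of radius $\eps$ cover $S\subset\R^d$, or $S$ contains $k_2$ vectors that are pairwise at least $\delta$ apart.

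Their algorithm compares the maximum of a random field with a threshold. Its parameters are found numerically, and sometimes no suitable ones exist. We ask when the failure is due to the chosen field, and when it is shared by \emph{every} field. Two examples illustrate the answer.

\subsection{Counting Clusters at a Fixed Separation}
Let $S$ have $n$ vectors in high dimension, and take $\delta=2\sqrt2\,\eps$ and $k_1=n^{1/4}$. If $k_2=n^{0.751}$, one bit about the maximum of one field decides the problem with high probability. If $k_2=n^{0.749}$, even the exact maxima of $n^c$ arbitrary fields give almost no information, for some constant $c>0$.

\subsection{Detecting a Doubling}
Now let $S$ have any size, and take $k_1=k$ and $k_2=2k$ with $1\ll\ln k\ll d$. The best field separates the two exceedance probabilities by a constant as soon as $\delta/\eps$ passes $2\sqrt{d\ln k}/\ln2$. The Gaussian fields of \cite{GKSY} need $\sqrt{\ln\ln k}$ times more separation, and optimizing their kernel does not remove this loss.

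\subsection{Our Contribution}
We prove three pairs of matching upper and lower bounds.
\begin{enumerate}
\item \emph{An arcsine law} (Theorem~\ref{thm:arcsine}). Consider sets of at most $n$ vectors, with $k_1=n^a$, $k_2=n^b$, $0<a<b<1$ and $\delta>\sqrt2\eps$. One field suffices if $\arcsin\sqrt b-\arcsin\sqrt a>\arcsin(\sqrt2\eps/\delta)$. If the inequality is reversed and $d\ge C\ln n$, then $n^{\Omega(1)}$ fields are necessary. So are $n^{\Omega(1)}$ bits, for linear sketches that allow polynomial multiplicities. In the worst case over $a$, the critical ratio $k_2/k_1$ is $n^{\sqrt2\eps/\delta}$.

\item \emph{Sets of unbounded size} (Theorem~\ref{thm:dim}). For $k_1\to\infty$, $\ln k_2=o(d)$ and $k_2/k_1\to\rho>1$, the critical value of $\delta/\eps$ is $\sqrt d/(\sqrt{\ln k_2}-\sqrt{\ln k_1})$. For finite $\rho$ this concerns thresholding one field, and we compute the limit of the objective of \cite{GKSY} optimized over all fields. For $\rho=\infty$ it holds for any bounded number of fields and any decision rule.

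\item \emph{Gaussian fields} (Theorem~\ref{thm:gauss}). For finite $\rho$ we compute the same limit over stationary isotropic Gaussian fields with continuous kernels. The critical separation grows by the factor $\sqrt{\ln\ln k_1}$.
\end{enumerate}
The optimal field in the first two results is Smith's max-stable storm model. Throughout, shared randomness is free and evaluation time is not counted.

\subsection{Previous Work}
The closest work is \cite{GKSY}. It introduces the method, studies Gaussian and trigonometric fields, and leaves a rigorous analysis of the parameter choice open. Tsikouras, Caramanis and Tzamos \cite{TCT} count clusters accurately from maxima of Gaussian projections, for unit vectors lying within $O(1/\log n)$ of nearly orthogonal centers. Counting with near-duplicates is also studied in \cite{CZ,Zhang}; the lower bound in \cite{Zhang} concerns $1.1$-approximation in general metric spaces.

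For arbitrary Euclidean inputs one can use sparse partitions, also called consistent hashing \cite{Filtser,CFJ}. Their cells have diameter below $\delta$, and an $\eps$-ball meets at most $\mathrm{poly}(d)e^{O(d\eps/\delta)}$ of them. After dimension reduction, counting occupied cells handles a ratio $k_2/k_1=n^{O(\eps/\delta)}$. We obtain the exact exponent for every $a$, with a lower bound that is not restricted to partitions.

The case $k_1=1$, $k_2=2$ is diameter estimation, for which polynomial lower bounds in dynamic streams were recently proved \cite{KPSW,PSW,GH}. Those bounds apply to all dynamic algorithms, but they do not locate a boundary in $k_1$ and $k_2$.

Our tools have earlier sources. The storm model is due to Smith \cite{Smith}. Its maximum is governed by the Wills functional \cite{Hadwiger,McMullen,Vitale}, whose monotonicity under contractions was proved by Mourtada \cite{Mourtada}. Deriving hashing lower bounds from the expansion of small sets is familiar from near neighbor search \cite{PTW,ALRW}. We use a leave-one-out argument as in \cite{GW}, the entropy increments of Kaimanovich and Vershik \cite{KV}, and Mineka's coupling \cite{Mineka}. Marginal entropy gains also underlie \cite{GH}. The role of correlations of order $1/\ln k$ in Gaussian maxima is classical \cite{MY}.

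\subsection{Paper Structure}
Section~\ref{sec:prelim} defines the models. Section~\ref{sec:storm} describes the field and the algorithm, and Section~\ref{sec:notice} proves two lemmas on arbitrary sketches. The three theorems follow in Sections~\ref{sec:arcsine}, \ref{sec:dim} and~\ref{sec:gauss}. Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}
Norms are Euclidean. The letters $G,G_0,G_1,\dots$ denote independent standard Gaussian vectors, and $\gamma$ is their law. The variable $Z$ is standard normal, with distribution function $\Phi$ and tail $\tail=1-\Phi$. We write $M_k$ for the maximum of $k$ independent standard normals, independent of $Z$. Set
\[
\eta=\frac{\sqrt2\,\eps}{\delta},\qquad \Psi(R)=\sup_{x>0}\,(e^{-x}-e^{-Rx}).
\]
The function $\Psi$ is continuous. It vanishes for $0<R\le1$ and equals $(1-1/R)R^{-1/(R-1)}$ for $R>1$. Taking $x=(\ln R)/R$ gives $\Psi(R)\ge1-(1+\ln R)/R$ for $R>1$.

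\subsection{The Promise Problem}
Inputs are finite subsets of $\R^d$. The class $\yes$ consists of those covered by $k_1$ balls of radius $\eps$. The class $\no$ consists of those containing $k_2$ vectors at mutual distances at least $\delta$. The \emph{advantage} of a randomized test is
\[
\inf_{S\in\no}\Pr(\text{it answers NO on }S)-\sup_{S\in\yes}\Pr(\text{it answers NO on }S).
\]
For random inputs $S,S'$ independent of the test, the advantage is at most
\begin{equation}\label{eq:yao}
\Pr(\text{NO on }S')-\Pr(\text{NO on }S)+\Pr(S\notin\yes)+\Pr(S'\notin\no).
\end{equation}

\subsection{Random Fields and Sketches}
A random field is any family of real random variables $h(x)$, $x\in\R^d$. Its law may depend on all parameters of the problem.

\begin{definition}
A \emph{threshold test} consists of a field $h$ and a number $T$. It answers NO when $\max_S h>T$.
\end{definition}

The advantage of a threshold test is the worst-case objective in \cite[Equation (1)]{GKSY}.

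\begin{definition}
A \emph{max sketch of size $m$} stores $\max_Sh_1,\dots,\max_Sh_m$, for fields with an arbitrary joint law.

A \emph{linear sketch of size $m$} receives at most $n$ distinct vectors $x$, with multiplicities $f_x\in\{1,\dots,n^5\}$; the promise refers to the underlying set. It stores $\sum_xf_xV(x)$, where $V$ is a random map from $\R^d$ to an abelian group. For each $V$, the stored sum takes at most $2^m$ values over all inputs.

In both cases, the answer is any function of the stored value and the shared randomness.
\end{definition}

A threshold test is a max sketch of size one. It is also a linear sketch of size $O(\log n)$, obtained by counting the input vectors with $h(x)>T$.

\subsection{Gaussian Inequalities}
We use Slepian's lemma, the Sudakov--Fernique inequality and Gaussian concentration in their usual forms \cite{BLM}. We also use the following estimates, where $c_0>0$ is absolute:
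\begin{gather}
\tail(y)\ge\frac{c_0e^{-y^2/2}}{1+|y|}\quad(y\in\R),\qquad
\tail(y+t)\le\tail(y)e^{-yt-t^2/2}\quad(y,t\ge0),\label{eq:tail}\\
\Pr\big(\big|\|G\|-\sqrt d\big|>\chi\sqrt d\big)\le2e^{-c_0\chi^2d}\quad(\chi>0).\label{eq:norm}
\end{gather}
The next theorem says that, among sets of a given measure, half-spaces are the hardest to hit with a random cluster.

\begin{theorem}\label{thm:borell}
Let $U\subset\R^d$ be a Borel set with $\gamma(U)\ge\tail(y)$.
\begin{enumerate}
\item[(a)] For $t>0$, $\Pr(\dist(G_0,U)<t)\ge\tail(y-t)$.
\item[(b)] For $0\le\psi\le\pi/2$ and $N\ge1$,
\[
\Pr(G_0\cos\psi+G_j\sin\psi\in U\text{ for some }1\le j\le N)\ge\Pr(Z\cos\psi+M_N\sin\psi>y).
\]
\end{enumerate}
\end{theorem}

Part (a) is Gaussian isoperimetry \cite{Borell}. Part (b) is the Exchangeable Gaussians Theorem of Isaksson and Mossel \cite[Theorem 1.2]{IM}, an extension of Borell's noise stability theorem, applied to the complement of $U$.

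\section{A Max-Stable Hash Function}\label{sec:storm}

\subsection{The Storm Field}
\begin{definition}[Smith \cite{Smith}]
Let $(z_i,t_i)$ be a Poisson process on $\R^d\times\R$ with intensity $(2\pi)^{-d/2}e^{-t}\,dz\,dt$. The \emph{storm field} of width $\sigma$ is
\[
h_\sigma(x)=\sup_i\Big(t_i-\tfrac12\|x/\sigma-z_i\|^2\Big).
\]
\end{definition}

This field is stationary and isotropic. For a finite set $A$, define the Wills functional, in its Gaussian normalization, by
\[
W(A)=(2\pi)^{-d/2}\int_{\R^d} e^{-\dist(z,A)^2/2}\,dz=\E\max_{x\in A}e^{G\cdot x-\|x\|^2/2}.
\]
The first expression shows that $W$ is monotone, subadditive and invariant under rigid motions. The second shows that it does not depend on the ambient dimension.

We have $\max_Sh_\sigma\le T$ exactly when no Poisson point satisfies $t>T+\dist(z,S/\sigma)^2/2$. Integrating the intensity over this region gives
\begin{equation}\label{eq:gumbel}
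\Pr\big(\max_Sh_\sigma\le T\big)=\exp\big(-e^{-T}W(S/\sigma)\big).
\end{equation}
So it suffices to bound $W$ in the two cases.

\subsection{The Maximum on Separated Vectors}
\begin{lemma}\label{lem:far}
Suppose $A$ contains $k\ge2$ vectors at mutual distances at least $\sqrt2s$, where $s>0$. With $u=\sqrt{2\ln k}$,
\[
W(A)\ge\Big(1-\frac1{2u}\Big)k\,\tail(u-s).
\]
\end{lemma}

\begin{proof}
Call the vectors $x_1,\dots,x_k$, and let $e_1,\dots,e_k$ be orthonormal. We first show that $W(A)\ge W(\{se_1,\dots,se_k\})$. This is a case of Mourtada's contraction theorem \cite{Mourtada}, and we include the short argument.

For $0\le\tau\le1$, let $x_i(\tau)=(\sqrt\tau x_i,\sqrt{1-\tau}\,se_i)$, with Gram matrix $(c_{ij})$, and put $Y_i=G\cdot x_i(\tau)-c_{ii}/2$. For $p\ge1$, let $F(y)=(\sum_ie^{py_i})^{1/p}$. Its partial derivatives satisfy $\sum_jF_{ij}=F_i$, and $F_{ij}\le0$ for $i\ne j$. Gaussian integration by parts gives
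\begin{align*}
\frac{d}{d\tau}\E F(Y)&=\frac12\sum_{i,j}\dot c_{ij}\,\E F_{ij}(Y)-\frac12\sum_i\dot c_{ii}\,\E F_i(Y)\\
&=-\frac14\sum_{i\ne j}\big(\|x_i-x_j\|^2-2s^2\big)\E F_{ij}(Y)\ge0.
\end{align*}
Comparing $\tau=0$ with $\tau=1$ and letting $p\to\infty$ proves the claim.

By symmetry and a shift of the mean,
\[
W(\{se_1,\dots,se_k\})=k\,\E\big[e^{sZ-s^2/2}\Phi(Z)^{k-1}\big]=k\,\E\,\Phi(Z+s)^{k-1}.
\]
The last expression is at least $k\tail(u-s)(1-k\tail(u))$, and $k\tail(u)\le1/(u\sqrt{2\pi})$.
\end{proof}

\subsection{The Maximum on a Union of Balls}
\begin{lemma}\label{lem:near}
If $k$ balls of radius $r$ cover $A\subset\R^d$, then for every $q\ge1$,
\[
W(A)\le ke^{r\sqrt d}\qquad\text{and}\qquad W(A)\le k^{1-1/q}|A|^{1/q}e^{(q-1)r^2/2}.
\]
\end{lemma}

\begin{proof}
Partition $A$ among the balls, and translate a part $A'$ so that its ball is centered at the origin. The McMullen--Vitale inequality \cite{McMullen,Vitale} states that $\ln W(A')\le\E\max_{x\in A'}G\cdot x$, which is at most $r\sqrt d$. Also, by Jensen's inequality,
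\[
W(A')^q\le\sum_{x\in A'}\E e^{qG\cdot x-q\|x\|^2/2}\le|A'|e^{q(q-1)r^2/2}.
\]
Sum over the parts, using the concavity of $t^{1/q}$ for the second bound.
\end{proof}

\subsection{Algorithm and Analysis}
The algorithm has one free parameter $s$, for which we give explicit values below.

\begin{mdframed}[nobreak=true]
\begin{enumerate}
\item Set $\sigma=\delta/(\sqrt2s)$.
\item Let $w_1$ be a bound from Lemma~\ref{lem:near} with $k=k_1$ and $r=\eta s$. Let $w_2$ be the bound from Lemma~\ref{lem:far} with $k=k_2$.
\item If $w_2>w_1$, define $T$ by $e^{-T}=\ln(w_2/w_1)/(w_2-w_1)$.
\item Answer NO exactly when $\max_Sh_\sigma>T$.
\end{enumerate}
\end{mdframed}

By \eqref{eq:gumbel}, any threshold $T$ has advantage at least $\exp(-e^{-T}w_1)-\exp(-e^{-T}w_2)$. The supremum of this expression is $\Psi(w_2/w_1)$, and step (3) attains it when $w_2>w_1$. In a distributed system, each node reports one bit: whether its own maximum exceeds $T$.

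\section{What a Small Sketch Can Notice}\label{sec:notice}
A sketch that has seen many random clusters is rarely affected by one more. Hence a fresh cluster rarely meets the set of vectors that would affect the sketch. Theorem~\ref{thm:borell} will then force this set to be so small that $k_2$ random vectors all miss it.

In this section the shared randomness is fixed. Let $C_1,\dots,C_{k+1}$ be independent, identically distributed, finite nonempty subsets of a countable grid $\mathbb L\subset\R^d$, and let $S=C_1\cup\dots\cup C_k$. Working on a grid means that no regularity of the fields is needed.

\begin{lemma}\label{lem:max}
For a max sketch of size $m$, the clusters $C_1,\dots,C_k$ determine a set $E\subset\mathbb L$ with $\Pr(C_{k+1}\cap E\ne\emptyset)\le m/k$, such that adding vectors of $\mathbb L\setminus E$ to $S$ leaves the sketch unchanged.
\end{lemma}

\begin{proof}
Let $E=\{x\in\mathbb L:h_j(x)>\max_Sh_j\text{ for some }j\}$. For each $j$, at most one of the $k+1$ clusters has a strictly larger maximum than all the others. By symmetry, it is $C_{k+1}$ with probability at most $1/(k+1)$. Sum over $j$.
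\end{proof}

\begin{lemma}\label{lem:linear}
Suppose that $k\le n/2$ and that always $|S|\le n$. For a linear sketch of size $m$, the clusters $C_1,\dots,C_k$ determine a set $E\subset\mathbb L$ and the law of a multiplicity vector $f$ with the following properties.
\begin{enumerate}
\item[(a)] $\Pr(C_{k+1}\cap E\ne\emptyset)\le8m/k$.
\item[(b)] The vector $f$ is supported in $S$, with entries at most $n^5/2$. Given $C_1,\dots,C_k$, adding to $f$ any fixed list of at most $n$ vectors of $\mathbb L\setminus E$ changes the law of the stored sum by at most $2/n$ in total variation.
\end{enumerate}
\end{lemma}

\begin{proof}
Take independent fair bits $\xi_{i,x}\in\{0,1\}$, and let
\[
Y_i=\sum_{x\in C_i}\xi_{i,x}V(x),\qquad X_j=Y_1+\dots+Y_j.
\]
Let $H_j$ be the conditional entropy of $X_j$, in nats, given $\mathcal C=(C_1,\dots,C_{k+1})$. By symmetry, $H_{j+1}-H_j=I(Y_1;X_{j+1}\mid\mathcal C)$. This is nonincreasing in $j$, by data processing. Since $H_0=0$ and $H_k\le m$, we get $H_{k+1}-H_k\le m/k$.

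Now condition on $\mathcal C$. Let $P$ be the law of $X_k$, which depends only on $C_1,\dots,C_k$. A subscript $x$ will denote translation of a measure by $V(x)$. Define
\[
E=\{x\in\mathbb L:d_{\rm TV}(P,P_x)>1/2\}.
\]
Adding an independent summand cannot decrease entropy, so $H(X_{k+1})\ge H(X_k)$. If some $x$ lies in $C_{k+1}\cap E$, put $\bar P=(P+P_x)/2$. The same fact and Pinsker's inequality give
\[
H(X_{k+1})-H(X_k)\ge H(\bar P)-H(P)=\tfrac12\mathrm{KL}(P\|\bar P)+\tfrac12\mathrm{KL}(P_x\|\bar P)\ge\tfrac18.
\]
Averaging over $\mathcal C$ proves (a).

For (b), keep the clusters fixed, and let $f$ be the sum of $n^4$ independent copies of the multiplicity vector that defines $X_k$. The stored sum is then a sum of $n^4$ independent samples from $P$.

Fix $x\notin E$. Let $\nu$ be the pointwise minimum of $P$ and its translate by $-V(x)$. It has mass at least $1/2$, and $P\ge(\nu+\nu_x)/2$. A sample from $P$ can therefore be generated as $X'+\iota\,\xi V(x)$, where $\iota\in\{0,1\}$ equals $1$ with probability at least $1/2$, and $\xi$ is a fair bit independent of $(X',\iota)$.

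Given all the pairs $(X',\iota)$, the stored sum is a constant plus $\mathrm{Bin}(J,1/2)\,V(x)$, where $J$ counts the samples with $\iota=1$. The distance between $\mathrm{Bin}(J,1/2)$ and its shift by one equals its largest atom, which is at most $(J+1)^{-1/2}$. Since $J$ is binomial with success probability at least $1/2$, we have $\E(J+1)^{-1}\le2/n^4$. So adding $x$ changes the law by at most $\sqrt2/n^2$. Translation invariance and the triangle inequality give (b).
\end{proof}

\section{Lower Bounds and Optimal Fields: the Arcsine Law}\label{sec:arcsine}

\begin{theorem}\label{thm:arcsine}
Fix $0<a<b<1$ and $\eta=\sqrt2\eps/\delta\in(0,1)$, and put
\[
D=\arcsin\sqrt b-\arcsin\sqrt a-\arcsin\eta.
\]
Consider inputs with at most $n$ vectors, with $k_1=\lceil n^a\rceil$ and $k_2=\lceil n^b\rceil$. There are $c,C>0$, depending only on $a,b,\eta$, such that the following hold for $n\ge C$.
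\begin{enumerate}
\item[(i)] If $D>0$, then in every dimension a threshold test on a storm field has advantage at least $1-n^{-c}$.
\item[(ii)] If $D<0$ and $d\ge C\ln n$, then every max sketch and every linear sketch of size at most $n^c$ has advantage at most $n^{-c}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $L=\ln n$, $\theta_1=\arcsin\sqrt a$, $\theta_2=\arcsin\sqrt b$ and $\varphi=\arcsin\eta$. All error terms below are uniform in $d$.

\smallskip
\emph{Part (i).} Here $\theta_1+\varphi<\theta_2<\pi/2$. Choose
\[
x=\frac{\sin\theta_1}{\cos\varphi},\qquad s=x\sqrt{2L},\qquad q=\frac{\cos\theta_1}{\eta x}=\cot\theta_1\cot\varphi>1.
\]
Lemmas~\ref{lem:near} and~\ref{lem:far}, together with \eqref{eq:tail}, give
\begin{align*}
\frac{\ln w_1}L&=a+\frac{1-a}q+(q-1)\eta^2x^2+o(1)=a+2\eta x\cos\theta_1-\eta^2x^2+o(1),\\
\frac{\ln w_2}L&\ge b-(\sqrt b-x)^2-o(1)=2x\sin\theta_2-x^2-o(1).
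\end{align*}
Since $a+(1-\eta^2)x^2=2x\sin\theta_1\cos\varphi$, subtraction yields
\[
\frac{\ln(w_2/w_1)}L\ge2x\big(\sin\theta_2-\sin(\theta_1+\varphi)\big)-o(1).
\]
The constant on the right is positive, so $\Psi(w_2/w_1)\ge1-n^{-c}$.

\smallskip
\emph{Part (ii): the inputs.} Choose $0<\psi<\varphi$ with $\theta_2<\theta_1+\psi<\pi/2$. Since $\sin\theta_2<\sin(\theta_1+\psi)$, there is $0<\zeta<\min(a,1-a)$ with
\begin{equation}\label{eq:slack}
\sqrt{b+\zeta}<\sqrt{a-\zeta}\,\cos\psi+\sqrt{1-a-\zeta}\,\sin\psi.
\end{equation}
Choose $0<\chi<1/4$ with $(1+2\chi)\sin\psi\le(1-2\chi)\eta$, and set
\begin{equation}\label{eq:omega}
\omega=\frac{\delta}{(1-2\chi)\sqrt{2d}}.
\end{equation}
Let $\rd(z)$ be $\omega z$ rounded to a cubic grid $\mathbb L$, so fine that the rounding error is at most $\frac12\chi\omega\sqrt d\sin\psi$. With $N=\lfloor n/(2k_1)\rfloor$, a \emph{cluster} is a copy of
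\[
\{\rd(G_0\cos\psi+G_j\sin\psi):1\le j\le N\}.
\]
Let $S$ be a union of $k_1$ independent clusters. Let $Q$ consist of $k_2$ further independent copies of $\rd(G)$, and let $S'=S\cup Q$. For large $n$ we have $|S'|\le n$.

Apply \eqref{eq:norm} to the vectors $G_j$, $j\ge1$, of all clusters, and to the normalized differences of the Gaussian vectors that generate $Q$. If $d\ge C\ln n$, then with probability at least $1-1/n$ all these norms lie within $\chi\sqrt d$ of $\sqrt d$. On this event each cluster lies in a ball of radius $(1+2\chi)\omega\sqrt d\sin\psi\le\eps$, and the distances in $Q$ are at least $(1-2\chi)\omega\sqrt{2d}=\delta$. Thus $S\in\yes$ and $S'\in\no$.

\smallskip
\emph{Part (ii): indistinguishability.} Fix the shared randomness of a sketch of size $m\ge1$. Take $E$ from Lemma~\ref{lem:max} or Lemma~\ref{lem:linear}, with $k=k_1$. Put $U=\rd^{-1}(E)$, a Borel set, and $y=\sqrt{2(b+\zeta)L}$.

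If $\gamma(U)\ge\tail(y)$, then by Theorem~\ref{thm:borell}(b) and \eqref{eq:slack}, a fresh cluster meets $E$ with probability at least
\[
\tail\Big(\sqrt{2(a-\zeta)L}\Big)\,\Pr\Big(M_N\ge\sqrt{2(1-a-\zeta)L}\Big)=n^{-a+\zeta-o(1)}.
\]
Here the second factor tends to $1$, because $N=n^{1-a-o(1)}$. The unconditional probability that a fresh cluster meets $E$ is at most $8m/k_1$. Hence
\[
\Pr\big(\gamma(U)\ge\tail(y)\big)\le m\,n^{-\zeta+o(1)}.
\]
When $\gamma(U)<\tail(y)$, the set $Q$ meets $E$ with probability at most $k_2\tail(y)\le2n^{-\zeta}$.

Suppose $Q$ misses $E$. A max sketch then takes the same value on $S$ and $S'$. For a linear sketch, use instead the input $f$ of Lemma~\ref{lem:linear}, and $f$ with $Q$ added. These satisfy the two promises on the event above, and the laws of their sketches are within $2/n$. Averaging over the shared randomness and applying \eqref{eq:yao}, the advantage in either case is at most
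\[
m\,n^{-\zeta+o(1)}+2n^{-\zeta}+4/n.
\]
Take $c=\zeta/3$.
\end{proof}

In particular, the critical ratio $k_2/k_1$, in the worst case over $a$, is $n^{\sqrt2\eps/\delta}$.

\begin{corollary}
Conclusion (i) holds whenever $b-a>\eta$. For every $0<\eta'<\eta$, conclusion (ii) holds for $a=(1-\eta')/2$ and $b=(1+\eta')/2$.
\end{corollary}

\begin{proof}
We have $b-a=\sin(\theta_2-\theta_1)\sin(\theta_2+\theta_1)$. The last factor is at most $1$, with equality when $a+b=1$.
\end{proof}

\section{Optimal Fields for Sets of Unbounded Size}\label{sec:dim}
We now drop the bound on $|S|$, as in \cite{GKSY}. Limits are taken along a sequence of parameters satisfying
\begin{equation}\label{eq:regime}
k_1\to\infty,\qquad k_2/k_1\to\rho\in(1,\infty],\qquad\ln k_2=o(d).
\end{equation}

\begin{theorem}\label{thm:dim}
Assume \eqref{eq:regime} and
\[
\frac{\eps\sqrt d}{\delta\,(\sqrt{\ln k_2}-\sqrt{\ln k_1})}\to\beta\in[0,\infty).
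\]
\begin{enumerate}
\item[(i)] If $\rho<\infty$, the supremum of the advantage over all threshold tests tends to $\Psi(\rho^{1-\beta})$. Storm fields attain this limit.
\item[(ii)] If $\rho=\infty$ and $\beta<1$, a threshold test on a storm field has advantage $1-o(1)$.
\item[(iii)] If $\rho=\infty$ and $\beta>1$, every max sketch of size $m$, with $m=o(k_1)$ and $\ln m=o(\ln(k_2/k_1))$, has advantage at most $o(1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $u_i=\sqrt{2\ln k_i}$, $\Delta=u_2-u_1$ and $t=\eta\sqrt d$. Then $t/\Delta\to\beta$, and
\[
\ell:=\ln(k_2/k_1)=u_1\Delta+\Delta^2/2.
\]

\emph{The storm field.} Lemma~\ref{lem:far} and the first bound of Lemma~\ref{lem:near} give
\[
\ln(w_2/w_1)\ge\ell+\ln\tail(u_2-s)-st-o(1).
\]
If $\rho<\infty$, take $s=u_2+\sqrt{u_2}$. Then $s\Delta\to\ln\rho$, and the right side tends to $(1-\beta)\ln\rho$. So storm fields achieve the value in (i).

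If $\rho=\infty$ and $\beta<1$, fix $0<\zeta<1-\beta$ and take $s=u_1+\zeta\Delta$. Eventually $t\le(1-\zeta)\Delta$, so by \eqref{eq:tail} the right side is at least
\[
\zeta u_1\Delta+\zeta^2\Delta^2/2-\ln(1+\Delta)-O(1)\ge\zeta^2\ell-\sqrt{2\ell}-O(1)\to\infty.
\]
This proves (ii).

\smallskip
\emph{The hard inputs.} Let $\chi\to0$ with $\chi^2d/\ln k_2\to\infty$. Define $\omega$ by \eqref{eq:omega}, and define $\rd$ and $Q$ as before, now with rounding error at most $\chi\min(\eps,\omega\sqrt d/2)$. By \eqref{eq:norm}, $Q\in\no$ with probability $1-o(1)$.

A cluster is now the image under $\rd$ of the open ball with center $G_0$ and radius
\[
t'=(1-\chi)\eps/\omega=(1-o(1))t.
\]
It is a finite subset of an $\eps$-ball, so the union $S$ of $k_1$ independent clusters is in $\yes$. By Theorem~\ref{thm:borell}(a), for every $E\subset\mathbb L$,
\begin{equation}\label{eq:hit}
\gamma(\rd^{-1}(E))\ge\tail(y)\quad\Longrightarrow\quad\Pr(\text{a cluster meets }E)\ge\tail(y-t').
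\end{equation}

\emph{The converse in (i).} Fix the outcome of the field. Let $E=\{x\in\mathbb L:h(x)>T\}$, and write $\gamma(\rd^{-1}(E))=\tail(y)$ with $y\in[-\infty,\infty]$. By \eqref{eq:hit},
\[
\Pr(\text{NO on }Q)-\Pr(\text{NO on }S)\le\Phi(y-t')^{k_1}-\Phi(y)^{k_2}.
\]
Define $v$ by $\tail(v)=1/k_1$. Then $v\sim u_1$, and the asymptotic $\tail(y)\sim\Phi'(y)/y$ gives
\begin{equation}\label{eq:scale}
k_1\tail(v+x/v)\to e^{-x},\quad\text{locally uniformly in }x.
\end{equation}
Also $vt'\to\beta\ln\rho$. Write $y=v+x/v$ and $\Gamma_\alpha(x)=\exp(-\alpha e^{-x})$. The two distribution functions above converge to $\Gamma_{\rho^\beta}(x)$ and $\Gamma_\rho(x)$. The convergence is uniform, because the limits are continuous distribution functions. Since $\sup_x(\Gamma_\alpha-\Gamma_\rho)=\Psi(\rho/\alpha)$, inequality \eqref{eq:yao} finishes (i).

\smallskip
\emph{Part (iii).} Choose $B\to\infty$ so slowly that $Bm\le k_1/2$ and $\ln(Bm)=o(\ell)$. Define $y\in[0,u_1]$ by $\tail(y)=Bm/k_1$. By \eqref{eq:tail},
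\[
(u_1-y)^2\le u_1^2-y^2\le2\ln(Bm)+2\ln(1+u_1)+O(1)=o(u_2^2).
\]
Since $u_2\Delta\le2\ell$ and $t'/\Delta\to\beta>1$, it follows that $yt'+t'^2/2\ge(\beta-o(1))\ell$.

Fix the shared randomness, and take $E$ from Lemma~\ref{lem:max}. By that lemma and \eqref{eq:hit}, the event $\gamma(\rd^{-1}(E))\ge\tail(y+t')$ has probability at most $1/B$. Outside this event, $Q$ meets $E$ with probability at most
\[
k_2\tail(y+t')\le\exp\big(\ell+\ln(Bm)-yt'-t'^2/2\big)\to0.
\]
So $S$ and $S\cup Q$ have the same sketch with probability $1-o(1)$, and \eqref{eq:yao} applies.
\end{proof}

\section{Optimal Gaussian Kernels}\label{sec:gauss}
In this section, a \emph{GRF} is a centered Gaussian field $g$ on $\R^d$ with covariance $K(\|x-y\|)$, where $K$ is continuous and $K(0)=1$. The kernel may depend on all parameters, and it need not be positive or monotone. As in \cite{GKSY}, the \emph{basic GRF} has $K(r)=e^{-\lambda r^2}$.

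\begin{theorem}\label{thm:gauss}
Assume \eqref{eq:regime} with $\rho<\infty$, with no bound on the size of the input, and
\[
\frac{\eps\sqrt{d\,\ln\ln k_1}}{\delta\,(\sqrt{\ln k_2}-\sqrt{\ln k_1})}\to\beta\in(0,\infty).
\]
The supremum of the advantage over threshold tests on GRFs tends to $\Psi(\rho^{1-\beta})$. Basic GRFs attain this limit.
\end{theorem}

\begin{proof}
Keep $v$ and $\Gamma_\alpha$ from Section~\ref{sec:dim}, and put $\lambda_*=(\ln\ln k_1)/\delta^2$. The assumptions give
\begin{equation}\label{eq:lambda}
v^2\sim2\ln k_1=o(d),\qquad v\eps\sqrt{2\lambda_*d}\to\beta\ln\rho,\qquad v^2\lambda_*\eps^2\to0.
\end{equation}
Let $F_S$ be the distribution function of the normalized maximum $v(\max_Sg-v)$. The threshold $T=v+x/v$ has advantage $\inf_{\yes}F_S(x)-\sup_{\no}F_S(x)$.

The maximum of $k_2$ standard normals with common correlation $\kappa\ge0$ has the law of $\sqrt\kappa Z+\sqrt{1-\kappa}M_{k_2}$. After normalization this becomes
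\begin{equation}\label{eq:equi}
v\sqrt\kappa\,Z+\sqrt{1-\kappa}\;v(M_{k_2}-v)-(1-\sqrt{1-\kappa})\,v^2.
\end{equation}
If $\kappa v^2\to0$, its distribution function tends to $\Gamma_\rho$. If $\kappa v^2\to\infty$, it tends to $-\infty$ in probability. Fix $0<\zeta<1/2$.

\smallskip
\emph{The basic GRF.} Take $\lambda=(1+\zeta)^2\lambda_*$, and fix $x$. Since $v^2e^{-\lambda\delta^2}\to0$, Slepian's lemma and \eqref{eq:equi} give $\sup_{\no}F_S(x)\le\Gamma_\rho(x)+o(1)$.

Let $A$ be a finite nonempty subset of the $\eps$-ball about the origin. The field $\tilde g(z)=g(z)-K(\|z\|)g(0)$ is independent of $g(0)$. On $A$ its variances are at most $2\lambda\eps^2$, and its increments have variance at most $2\lambda\|z-z'\|^2$. For $M=\max_A\tilde g$, the Sudakov--Fernique inequality and Gaussian concentration give
\[
\E e^{pM}\le\exp\big(p\eps\sqrt{2\lambda d}+p^2\lambda\eps^2\big)\qquad(p\ge0).
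\]
Take $p=\Phi'(T)/\tail(T)\sim v$. By log-concavity, $\tail(T-y)\le\tail(T)e^{py}$ for all real $y$. Also $\max_Ag\le\max(g(0),0)+M$ and $e^{-pT}=o(\tail(T))$. So, uniformly in $A$,
\[
\Pr(\max_Ag>T)\le\big(\tail(T)+e^{-pT}\big)\E e^{pM}\le(1+o(1))\frac{\rho^{(1+\zeta)\beta}e^{-x}}{k_1}.
\]
As $K\ge0$, Slepian's lemma shows that making the $k_1$ clusters independent can only decrease $F_S$. Hence $\inf_{\yes}F_S(x)\ge\Gamma_{\rho^{(1+\zeta)\beta}}(x)-o(1)$. Optimizing $x$ and letting $\zeta\to0$ achieves $\Psi(\rho^{1-\beta})$.

\smallskip
\emph{Arbitrary kernels.} By Bochner's theorem,
\[
K(\|z\|)=\E\cos\big(\sqrt{2d\Lambda}\;\Theta\cdot z\big),
\]
where $\Theta$ is uniform on the unit sphere and $\Lambda\ge0$ is independent of it. The law of $\sqrt d\,\Theta_1$ is within $O(1/d)$ of the standard normal law in total variation \cite{DF}. Therefore, uniformly in $r$ and $K$,
\begin{equation}\label{eq:mix}
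K(r)=\E e^{-\Lambda r^2}+O(1/d).
\end{equation}

We will find $S\in\yes$ and $S'\in\no$ for which $\sup_x(F_S-F_{S'})$ obeys the required bound. Such a bound is preserved when the field is rescaled and an independent random constant is added. An atom of $\Lambda$ at $0$ has exactly this effect, and a constant field has no positive advantage. So we may assume $\Lambda>0$.

Then $K(r)\to0$ as $r\to\infty$, since $d\ge2$. Translates of a finite set placed far apart thus have maxima that are independent up to any prescribed error in their joint distribution function. In particular, $k_2$ distant vectors give an input in $\no$ with $F_{S'}=\Gamma_\rho+o(1)$. If $A$ is a finite subset of an $\eps$-ball, then $k_1$ distant copies of $A$ give an input in $\yes$ with $F_S=F_A^{k_1}+o(1)$. Consequently, if
\begin{equation}\label{eq:alpha}
\liminf k_1\big(1-F_A(x)\big)\ge\alpha e^{-x}\quad\text{for every }x,
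\end{equation}
then $\sup_x(F_S-F_{S'})\le\Psi(\rho/\alpha)+o(1)$. Uniformity in $x$ follows from the monotonicity of $F_S$ and the continuity of the distribution function $\Gamma_\alpha$.

Now put $\lambda=(1-\zeta)^2\lambda_*$. Passing to subsequences, we may assume that one of three cases always holds.

\smallskip
\emph{Case 1: $\Pr(\Lambda<\lambda)\ge\zeta$.} By \eqref{eq:norm} and $\ln k_2=o(d)$, there is a set $S'$ of $k_2$ vectors with all distances in $[\delta,(1+\zeta)\delta]$. By \eqref{eq:mix}, all correlations on $S'$ are at least
\[
\kappa=\zeta(\ln k_1)^{-(1-\zeta^2)^2}-O(1/d),
\]
and $\kappa v^2\to\infty$. Slepian's lemma and \eqref{eq:equi} give $F_{S'}(x)\to1$ for every $x$. For a set $S$ of $k_1$ distant vectors, $F_S\to\Gamma_1$. Thus $\sup_x(F_S-F_{S'})\to0$.

\smallskip
\emph{Case 2: $\Pr(\Lambda\eps^2>\zeta)\ge\zeta$.} By \eqref{eq:mix}, $K(\eps)$ stays bounded away from $1$. Let $A$ be a regular simplex with side $\eps$ and $\lceil\rho\rceil$ vertices. For fixed $x$, the field exceeds $T$ at two given vertices with probability at most
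\[
\tail\Big(T\sqrt{2/(1+K(\eps))}\Big)=o(\tail(T)).
\]
Bonferroni's inequality gives \eqref{eq:alpha} with $\alpha=\lceil\rho\rceil$, so the advantage is at most $o(1)$.

\smallskip
\emph{Case 3: $\Pr(\lambda\le\Lambda\le\zeta/\eps^2)\ge1-2\zeta$.} Consider the kernel $K(\eps\|\theta-\theta'\|)$ on the unit sphere. By Schoenberg's theorem \cite{Schoenberg}, it is a nonnegative combination of Gegenbauer polynomials in $\theta\cdot\theta'$, each of which is positive semidefinite. For independent uniform $\theta,\theta'$, and $w=\eps\sqrt{2d\Lambda}\,\Theta$, the coefficient of the linear polynomial $\theta\cdot\theta'$ is
\[
\mu_1=d\,\E\big[K(\eps\|\theta-\theta'\|)\,\theta\cdot\theta'\big]=d\,\E_w\big\|\E_\theta[\theta\sin(w\cdot\theta)]\big\|^2.
\]
A coordinate of $\theta$ has second moment $1/d$ and fourth moment at most $3/d^2$. Projecting on $w$ and using $y\sin y\ge y^2-y^4/6$, we get
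\[
\big\|\E_\theta[\theta\sin(w\cdot\theta)]\big\|\ge\frac{\|w\|}d-\frac{\|w\|^3}{2d^2}=\frac{\|w\|}d(1-\Lambda\eps^2).
\]
Hence
\[
\mu_1\ge2(1-2\zeta)(1-\zeta)^2\lambda\eps^2\ge\mu:=2(1-2\zeta)^4\lambda_*\eps^2.
\]
So, in law, $g(\eps\theta)=\sqrt\mu\,G\cdot\theta+\sqrt{1-\mu}\,g'(\theta)$, where $g'$ is a centered Gaussian field of unit variance, independent of $G$.

Take a finite net of the unit sphere on which $\max_\theta z\cdot\theta\ge(1-\zeta)\|z\|$ for all $z$, and let $A$ be this net scaled by $\eps$. At the net point maximizing $G\cdot\theta$, the value of $g'$ is standard normal and independent of $G$. Moreover, $\|G\|\ge(1-\zeta)\sqrt d$ with probability $1-o(1)$. It follows that
\[
1-F_A(x)\ge(1-o(1))\,\tail\left(\frac{v+x/v-(1-2\zeta)\sqrt{\mu d}}{\sqrt{1-\mu}}\right).
\]
By \eqref{eq:scale} and \eqref{eq:lambda}, this gives \eqref{eq:alpha} with $\alpha=\rho^{(1-2\zeta)^3\beta}$.

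In all three cases the advantage is at most $\Psi(\rho^{1-(1-2\zeta)^3\beta})+o(1)$. Let $\zeta\to0$.
\end{proof}

\section{Conclusions}\label{sec:concl}
In both regimes studied here, one max-stable field reaches the limit that Gaussian isoperimetric inequalities impose on all fields. For unbounded inputs and a fixed ratio $k_2/k_1$, thresholding a GRF falls short of this limit by an unbounded factor.

Three questions remain. First, beyond the arcsine boundary we prove that polynomial size is necessary, but we do not find its exponent. Second, for inputs of unbounded size with $\ln k_2$ comparable to $d$, random vectors are no longer nearly equidistant, and our argument does not give a sharp constant. Third, our lower bounds concern max sketches and linear sketches. They do not cover insertion-only algorithms that depend on the order of the stream, or coordinators that inspect each node's message separately.

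\begin{thebibliography}{99}
\bibitem{ALRW} A. Andoni, T. Laarhoven, I. Razenshteyn and E. Waingarten. Optimal hashing-based time-space trade-offs for approximate near neighbors. \emph{SODA}, 2017.
\bibitem{Borell} C. Borell. The Brunn--Minkowski inequality in Gauss space. \emph{Invent. Math.} 30, 1975.
\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{CZ} D. Chen and Q. Zhang. Streaming algorithms for robust distinct elements. \emph{SIGMOD}, 2016.
\bibitem{CFJ} A. Czumaj, A. Filtser, S. H.-C. Jiang, R. Krauthgamer, P. Vesel\'y and M. Yang. Streaming facility location in high dimension via geometric hashing. arXiv:2204.02095.
\bibitem{DF} P. Diaconis and D. Freedman. A dozen de Finetti-style results in search of a theory. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 23, 1987.
\bibitem{Filtser} A. Filtser. Scattering and sparse partitions, and their applications. \emph{ICALP}, 2020.
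\bibitem{GW} B. G\"artner and E. Welzl. A simple sampling lemma: analysis and applications in geometric optimization. \emph{Discrete Comput. Geom.} 25, 2001.
\bibitem{GH} J. Giliberti and M. Hajiaghayi. On Euclidean diameter in dynamic streams. arXiv:2611.33139.
\bibitem{GKSY} F. Gon\c{c}alves, D. Keren, A. Shahar and G. Yehuda. Geometric covering using random fields. arXiv:2311.14082.
\bibitem{Hadwiger} H. Hadwiger. Das Wills'sche Funktional. \emph{Monatsh. Math.} 79, 1975.
\bibitem{IM} M. Isaksson and E. Mossel. Maximally stable Gaussian partitions with discrete applications. \emph{Israel J. Math.} 189, 2012. arXiv:0903.3362.
\bibitem{KV} V. A. Kaimanovich and A. M. Vershik. Random walks on discrete groups: boundary and entropy. \emph{Ann. Probab.} 11, 1983.
\bibitem{KPSW} S. Khanna, A. Padaki, K. Singal and E. Waingarten. A polynomial space lower bound for diameter estimation in dynamic streams. \emph{FOCS}, 2025.
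\bibitem{McMullen} P. McMullen. Inequalities between intrinsic volumes. \emph{Monatsh. Math.} 111, 1991.
\bibitem{Mineka} J. Mineka. A criterion for tail events for sums of independent random variables. \emph{Z. Wahrsch. Verw. Gebiete} 25, 1973.
\bibitem{MY} Y. Mittal and D. Ylvisaker. Limit distributions for the maxima of stationary Gaussian processes. \emph{Stochastic Process. Appl.} 3, 1975.
\bibitem{Mourtada} J. Mourtada. Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279.
\bibitem{PSW} A. Padaki, K. Singal and E. Waingarten. A near-optimal space lower bound for Euclidean diameter estimation in dynamic streams. arXiv:2609.19089.
\bibitem{PTW} R. Panigrahy, K. Talwar and U. Wieder. Lower bounds on near neighbor search via metric expansion. \emph{FOCS}, 2010.
\bibitem{Schoenberg} I. J. Schoenberg. Positive definite functions on spheres. \emph{Duke Math. J.} 9, 1942.
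\bibitem{Smith} R. L. Smith. Max-stable processes and spatial extremes. Manuscript, 1990.
\bibitem{TCT} N. Tsikouras, C. Caramanis and C. Tzamos. MaxSketch: robust distinct counting in streams via random projections. arXiv:2605.15571.
\bibitem{Vitale} R. A. Vitale. The Wills functional and Gaussian processes. \emph{Ann. Probab.} 24, 1996.
\bibitem{Zhang} Q. Zhang. Robust statistical analysis on streaming data with near-duplicates in general metric spaces. \emph{PODS}, 2025.
\end{thebibliography}

\end{document}
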